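\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\Am}{A_{\mathrm{mech}}}
\newcommand{\Av}{A_{\mathrm{visc}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{Accuracy limits of memoryless gait models\\ in the perturbed Stokes regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When viscous friction dominates inertia, locomotion is often predicted by a memoryless model, which computes body velocity from the present shape and its derivatives. Kvalheim, Bittner and Revzen derived such a model with two derivatives and error $O(\epsilon^2)$, where $\epsilon$ is the inertia-damping ratio, and proposed adding higher-order corrections. We determine how much can be gained.

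Consider a system with linear drag and a matrix symmetry group, and gaits in a $C^\sigma$ neighborhood of a given gait, with $\sigma>1/2$. We construct models with $k\ge1$ derivatives that predict the displacement per cycle, up to a small change of body frame, with error $O(\epsilon^{\min(2k,\,2\sigma-1)})$. There is an extra factor $\log(1/\epsilon)$ when $\sigma\in\{3/2,5/2,\dots,k+1/2\}$. For $\sigma\geq k+1$ this doubles the order given by the slow manifold expansion. In particular, two derivatives suffice for error $O(\epsilon^4)$ when $\sigma>5/2$.

Under an explicit nondegeneracy condition, no continuous model with the same inputs predicts integrated body velocity at a better rate, even if it is nonlinear and phase dependent. We verify the condition for the paddle swimmer of Kvalheim, Bittner and Revzen, with their parameters and any number of segments. Near every gait of that swimmer the displacement rates above are exact, logarithms included, and the exact rate for instantaneous body velocity is $\epsilon^{\min(k,\,\sigma-1)}$ when $\sigma\ge1$.
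\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the accuracy with which the motion of an animal or robot can be predicted from its present shape and finitely many derivatives of that shape. We work in the \emph{perturbed Stokes regime}, where the ratio $\epsilon$ of inertia to viscous damping is small but positive.

At $\epsilon=0$, body velocity is a linear function of shape velocity, given by the viscous connection \citep{KM}. For small $\epsilon>0$ the dynamics have an attracting slow manifold \citep{EJ}. \citet{KBR} expanded this manifold to first order and obtained a model with error $O(\epsilon^2)$ whose inputs are shape, shape velocity and shape acceleration. They used it to enlarge the regression of \citet{BHR}, which estimates the dynamics near a cyclic shape change, or \emph{gait}, in order to optimize it. Later work has treated passive shape variables \citep{BHR2} and has tested nonlinear regression on hardware \citep{COR}.

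\citet[\S4.3]{KBR} suggest obtaining further regressors from further terms of the expansion. Each term costs one more derivative, so that $k$ derivatives give error $O(\epsilon^k)$ on sufficiently smooth gaits. We know of no better upper bound for such models, and of no lower bound. Since derivatives are hard to estimate from data, it is useful to know what each of them is worth.

The answer depends on what is predicted. For instantaneous body velocity, the expansion already has the best possible order. Gait optimization, however, uses the motion accumulated over a cycle. For that quantity we show that each derivative is worth \emph{two} orders in $\epsilon$, until the order $2\sigma-1$ set by the smoothness $\sigma>1/2$ of the gaits is reached. We prove matching lower bounds for nondegenerate systems, a class which includes the swimmer simulated by \citet{KBR}. These bounds apply to every continuous function of phase and $k$ shape derivatives, so they do not depend on the regressors, the fitting method or the amount of data.

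Our methods have several antecedents. \citet{HC} improve displacement estimates by letting the body frame depend on shape; our frames depend on momentum as well. They are related to projection along stable fibers \citep{CR} and to the iterated adiabatic frames of \citet{Berry}. That an integral can be computed to twice the order of the underlying solution is familiar from Wigner's $2n+1$ rule and from adjoint error correction \citep{PG}. For $\sigma<1$, our upper bound is a deterministic counterpart of a result of \citet{YZ}. They obtain every rate below $2H-1$ in the small-mass limit of a scalar equation driven by fractional Brownian motion of Hurst index $H>1/2$. Our lower bounds adapt the statistical method of two priors with matching moments \citep{LNS}, here applied to the power spectrum of a perturbation of the gait. The logarithm comes from a lacunary series, as in the borderline example of \citet{Young}.

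\section{Background}\label{sec:background}

We take the shape space to be a torus $S=\mathbb T^n$ of joint angles, and the symmetry group to be a matrix Lie group $G$ with Lie algebra $\g$. The shape is $r\in S$, the position is $g\in G$, and the body velocity is $\xi=g^{-1}\dot g$. The equations of motion of \citet[App.~A]{KBR}, with the body momentum $p\in\g^*$ divided by the mass parameter, are
\begin{equation}\label{eq:motion}
\xi=-\Am\dot r+I^{-1}p,\qquad
\epsilon\,(\dot p-\ad^*_\xi p)=-V(\xi+\Av\dot r).
\end{equation}
The inertia and drag tensors $I(r),V(r)\colon\g\to\g^*$ are symmetric and positive definite. The linear maps $\Am(r),\Av(r)\colon\R^n\to\g$ are the local mechanical and viscous connections. All four are smooth in $r$, and $\langle\ad_\xi^*p,\eta\rangle=\langle p,[\xi,\eta]\rangle$. We put
\[
\Lambda=VI^{-1},\qquad H=I(\Am-\Av),
\]
so that the right side of the momentum equation is $-\Lambda(p-H\dot r)$.

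A \emph{gait} is a smooth map $r\colon\R/\mathbb Z\to S$. Write $[f]_\beta$ for the H\"older seminorm of exponent $\beta$. For $\sigma=m+\beta$ with $m$ an integer and $0\le\beta<1$, let $\|\delta\|_\sigma=\max_{j\le m}\sup|\delta^{(j)}|+[\delta^{(m)}]_\beta$, omitting the last term if $\beta=0$. The \emph{tube} of smoothness $\sigma$ and radius $\kappa>0$ about a gait $\gamma$ is
\[
\B=\{\gamma+\delta:\ \delta\in C^\infty(\R/\mathbb Z,\R^n),\ \|\delta\|_\sigma\le\kappa\}.
\]
For $\sigma>1/2$ and small $\epsilon$, each $r\in\B$ determines a unique solution with $\epsilon p$ small for all time, in the sense of Lemma~\ref{lem:response}. This solution is periodic, and we call it the \emph{response} to $r$. It is the motion on the slow manifold whenever the theorem of \citet{KBR} applies. From now on $p$, $\xi$ and $g$ refer to the response, with $g(0)=1$.

\begin{Def}
A \emph{model of order $k$} is any continuous map $F\colon\R/\mathbb Z\times S\times(\R^n)^k\to\g$. It predicts the body velocity $\hat\xi(t)=F(t,r,\dot r,\dots,r^{(k)})$ and the position $\hat g$ solving $\hat g^{-1}\dot{\hat g}=\hat\xi$, $\hat g(0)=1$. The map $F$ may depend on the system, the tube and $\epsilon$.
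\end{Def}

Here $t$ is the phase of the gait. The model of \citet[Thm.~1]{KBR} has order $2$ and takes the form
\begin{equation}\label{eq:KBR}
\hat\xi=-\Av(r)\dot r+\epsilon B_1(r)\ddot r+\epsilon B_2(r)(\dot r,\dot r).
\end{equation}
The goal functionals in their experiments are of the form
\[
\Theta(r)=\int_0^1\ell(\xi)\,dt,\qquad \ell\in\g^*.
\]
We define the least errors in velocity, goal functional and displacement by
\begin{gather*}
\E^{\rm vel}=\inf_F\sup_{r\in\B}\sup_t|\xi-\hat\xi|,\qquad
\E^{\ell}=\inf_F\sup_{r\in\B}\Big|\int_0^1\ell(\xi-\hat\xi)\,dt\Big|,\\
\E^{\rm disp}=\inf_F\sup_{r\in\B}\inf_{u\in G}|u^{-1}g(1)u-\hat g(1)|,
\end{gather*}
where $F$ ranges over all models of order $k$. Finally, let
\[
R_{k,\sigma}(\epsilon)=
\begin{cases}
\epsilon^{2\sigma-1}\log(1/\epsilon)&\text{if }\sigma-\frac12\in\{1,\dots,k\},\\
\epsilon^{\min(2k,\,2\sigma-1)}&\text{otherwise.}
\end{cases}
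\]
Throughout, $\epsilon$ is sufficiently small. Constants may depend on the system, the tube, $k$ and $\ell$, but not on $\epsilon$ or on the gait in the tube.

\begin{Th}\label{th:main}
Let $k\ge1$ and $\sigma>1/2$. For every system \eqref{eq:motion}, every $\ell$ and every tube of smoothness $\sigma$,
\[
\E^{\rm disp}\le CR_{k,\sigma}(\epsilon),\qquad \E^\ell\le CR_{k,\sigma}(\epsilon),\qquad
\E^{\rm vel}\le C\epsilon^{\min(k,\,\sigma-1)}\quad(\text{if }\sigma\ge1).
\]
For the swimmer of \S\ref{sec:swimmer}, with $\ell$ any of the coordinates $x,y,\theta$, the three reverse inequalities hold with a positive constant on every tube of smoothness $\sigma$ about every gait.
\end{Th}

\begin{Rem}
Changing the body frame or the starting phase conjugates $g(1)$, which is why $u$ appears in $\E^{\rm disp}$. In our upper bound $u$ is explicit and close to the identity, and the whole trajectory is approximated. This offset does not accumulate over cycles, since $(u^{-1}g(1)u)^j=u^{-1}g(1)^ju$. No change of frame enters $\E^\ell$ or $\E^{\rm vel}$.
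\end{Rem}

\section{Best Memoryless Models in the Perturbed Stokes Regime}

In this section we state the two general results behind Thm.~\ref{th:main}. Their proofs are in the appendices.

\subsection{Doubling the order of accuracy}

The mechanism is easiest to see when $G$ is abelian. Eqn.~\eqref{eq:motion} then gives $\xi=-\Av\dot r-\epsilon V^{-1}\dot p$ and $p=H\dot r-\epsilon\Lambda^{-1}\dot p$. Put $M_1=\frac d{dt}V^{-1}$ and $M_2=\frac d{dt}(M_1\Lambda^{-1})$. Two integrations by parts yield
\[
\int_0^1\xi\,dt=\int_0^1\big(-\Av\dot r+\epsilon M_1H\dot r+\epsilon^2M_2\,p\big)\,dt .
\]
Two derivatives of the shape have produced the factor $\epsilon^2$ in front of $p$. When $\sigma\ge3$, the same two derivatives determine $p$ up to $O(\epsilon^2)$. Hence the model of order $2$
\begin{equation}\label{eq:abelian}
F=-\Av\dot r+\epsilon M_1H\dot r+\epsilon^2M_2\Big(H\dot r-\epsilon\Lambda^{-1}\tfrac d{dt}(H\dot r)\Big)
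\end{equation}
predicts the displacement up to $O(\epsilon^4)$. For a general group, changes of body frame replace the integrations by parts.

\begin{Th}\label{th:upper}
Let $k\ge1$ and $\sigma>1/2$, and fix a tube $\B$ of smoothness $\sigma$. There is a model of order $k$, independent of phase and polynomial in $\epsilon,\dot r,\dots,r^{(k)}$, such that
\[
\sup_{0\le t\le1}|u(0)^{-1}g(t)u(t)-\hat g(t)|\le CR_{k,\sigma}(\epsilon)\qquad\text{for all }r\in\B .
\]
If $\sigma<1$, then $u=1$. Otherwise, with $m=\min(k,\lfloor\sigma\rfloor)$, the frame $u\in G$ is a function of $\epsilon,r,\dots,r^{(m-1)},p$, and $u=1+O(\epsilon^m)$. Moreover $\E^\ell\le CR_{k,\sigma}(\epsilon)$ for every $\ell$, and $\E^{\rm vel}\le C\epsilon^{\min(k,\sigma-1)}$ if $\sigma\ge1$.
\end{Th}

\subsection{The obstruction to further improvement}

Fix $\ell\in\g^*$ and let $\lambda(r)=V(r)^{-1}\ell\in\g$. Pairing the momentum equation with $\lambda$ and integrating by parts gives the exact identity
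\begin{equation}\label{eq:exact}
\Theta(r)=-\int_0^1\ell(\Av\dot r)\,dt+\epsilon\int_0^1Q_r(\dot r,p)\,dt,
\end{equation}
where $Q_r$ is the quadratic form
\[
Q_r(v,p)=\big\langle p,\ d\lambda(v)+[I^{-1}p-\Am v,\lambda]\big\rangle .
\]
We extend $Q_r$ to a Hermitian form by $Q_r(x+iy)=Q_r(x)+Q_r(y)$. The inertial drift caused by a small oscillation about the shape $r$ is described by
\[
\Sigma_{r,v}(\omega)=Q_r\big(v,\ (1+i\omega\Lambda^{-1})^{-1}Hv\big),\qquad v\in\mathbb C^n,\quad\omega\in\R .
\]
The eigenvalues of $\Lambda$ are positive, so this is a bounded real rational function of $\omega$.

\begin{Def}\label{def:nondeg}
A shape $r$ is \emph{$k$-nondegenerate} for $\ell$ if, for each $m=1,\dots,k$, there is a $v\in\mathbb C^n$ for which the Taylor coefficient of $\omega^{2m-1}$ in $\Sigma_{r,v}$ is nonzero.
\end{Def}

\begin{Th}\label{th:lower}
Let $k\ge1$ and $\sigma>1/2$. Suppose that $\gamma$ passes through a shape that is $k$-nondegenerate for $\ell$. Then for every tube of smoothness $\sigma$ about $\gamma$ there is a $c>0$ such that $\E^\ell\ge cR_{k,\sigma}(\epsilon)$ and, if $\sigma\ge1$, $\E^{\rm vel}\ge c\,\epsilon^{\min(k,\sigma-1)}$.
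\end{Th}

\begin{Rem}
Some hypothesis is necessary. If $H\equiv0$, then $p=0$ and the viscous connection model is exact.
\end{Rem}

The proof of the first bound constructs two random gaits in the tube. At each phase, the vector $(r,\dot r,\dots,r^{(k)})$ has the same distribution for both, so every model makes the same mean prediction for both. Their true mean values of $\Theta$ differ by at least a constant times $R_{k,\sigma}(\epsilon)$.

\section{Performance of the Best Models on a Swimmer}\label{sec:swimmer}

\subsection{The swimmer}

The swimmer of \citet[\S4.1]{KBR} has a central body of length $1$ and two massless paddles hinged at its center. Each paddle is a chain of $n/2$ equal segments, where $n\ge2$ is even. The group is $\mathsf{SE}(2)$, with coordinates $(x,y,\theta)$ on $\g$ and the central body along the $x$ axis.

We use their parameter values. The drag per unit length is $1$ along a link and $2$ across it, $I$ is the identity, and $\Am=0$. Their formulas give each paddle total length $l=1/4$, while the caption of their Fig.~1 gives $l=1/2$. We treat both values. All coefficients are real analytic on $S$.

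Suppose the paddles are held straight, at angles $\alpha_1,\alpha_2$. Put $\mathbf n_i=(-\sin\alpha_i,\cos\alpha_i)^T$, $\Gamma_1=4l^3/3$, $\Gamma=1/6+\Gamma_1$ and $D=V\Av$. Integrating the drag along the links gives
\begin{equation}\label{eq:drag}
V=\begin{pmatrix}\operatorname{diag}(1,2)+l\sum_i(1+\mathbf n_i\mathbf n_i^T)&l^2\sum_i\mathbf n_i\\[2pt] l^2\sum_i\mathbf n_i^T&\Gamma\end{pmatrix},\qquad
D\dot\alpha=\sum_i\begin{pmatrix}l^2\mathbf n_i\\ \Gamma_1/2\end{pmatrix}\dot\alpha_i .
\end{equation}
Also $\ad^*_ww=(w_\theta w_y,-w_\theta w_x,0)$.

\subsection{Verification of nondegeneracy}

\begin{Prop}\label{prop:swimmer}
Let $\ell$ be one of the coordinates $x,y,\theta$. For every $k$, the shapes of the swimmer that are $k$-nondegenerate for $\ell$ form an open dense set.
\end{Prop}

\begin{proof}
For fixed $v$, each Taylor coefficient of $\Sigma_{r,v}$ is analytic in $r$. It therefore suffices to find, for each $m\ge1$, one pair $(r,v)$ for which the coefficient of $\omega^{2m-1}$ is nonzero. We use straight paddles and oscillations that keep them straight, so Eqn.~\eqref{eq:drag} applies for every $n$.

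\textit{A formula for $\Sigma$.} Put $\zeta=i\omega$, $\delta(s)=\re(ve^{\zeta s})$ and $w(s)=\re(\hat we^{\zeta s})$, where $(V+\zeta)\hat w=-\zeta Dv$. Thus $w'=-Vw-D\delta'$, and the mean of $Q_r(\delta',w)$ over $s$ is $\frac12\omega^2\Sigma_{r,v}(\omega)$. Integrate $\langle w,d\lambda(\delta')\rangle$ by parts and use $V\,d\lambda=-dV\,\lambda$. This gives
\begin{equation}\label{eq:mean}
\tfrac12\omega^2\Sigma_{r,v}(\omega)=\langle\mean f,\lambda\rangle+\mean\langle D\delta',d\lambda(\delta)\rangle,\qquad f=\ad_w^*w-dV(\delta)w .
\end{equation}
The last mean is a constant multiple of $\omega$, so it does not affect the coefficients of $\omega^3,\omega^5,\dots$, which are the ones we need.

\textit{Nearly transverse paddles.} Take $(\alpha_1,\alpha_2)=(\phi,-\phi)$ with $\phi$ near $\pi/2$, and put $\tau=\cos\phi$. We compute modulo $O(\tau^2)$. All expressions are analytic in $(\tau,\omega)$, so the same accuracy holds for their Taylor coefficients in $\omega$.

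Write $\delta=(\delta_a+\delta_s,\delta_a-\delta_s)$, and likewise for $v$. With $N_x=1+4l$ and $N_y=2+2l$,
\[
V=\begin{pmatrix}N_x&0&0\\0&N_y&2l^2\tau\\0&2l^2\tau&\Gamma\end{pmatrix},\qquad
Dv=\begin{pmatrix}-2l^2v_s\\2l^2\tau v_a\\ \Gamma_1v_a\end{pmatrix}.
\]
Therefore
\[
\hat w_x=\frac{2l^2\zeta v_s}{N_x+\zeta},\qquad
\hat w_\theta=-\frac{\Gamma_1\zeta v_a}{\Gamma+\zeta},\qquad
\hat w_y=-\frac{2l^2\tau(\zeta v_a+\hat w_\theta)}{N_y+\zeta}.
\]
Differentiating Eqn.~\eqref{eq:drag} gives
\[
f_y=-w_\theta w_x-2l\,\delta_aw_x+2l^2\delta_sw_\theta,\qquad
f_\theta=2l^2(\tau\delta_aw_x+\delta_sw_y).
\]
Choose $v_s=1$ and $v_a=-i$. The product of two sinusoids with complex amplitudes $a_1,a_2$ has mean $\frac12\re(\bar a_1a_2)$. Hence
\[
\mean f_y=-l^2\omega\re\psi_1(i\omega),\qquad \mean f_\theta=2l^4\tau\,\omega\re\psi_2(i\omega),
\]
where
\begin{align*}
\psi_1(\zeta)&=\frac{\Gamma_1N_x}{(\Gamma+\zeta)(N_x-\zeta)}-\frac{2l}{N_x-\zeta},\\
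\psi_2(\zeta)&=\frac{\Gamma_1}{(\Gamma+\zeta)(N_y+\zeta)}-\frac1{N_y+\zeta}-\frac1{N_x-\zeta}.
\end{align*}

\textit{The signs of the coefficients.} For $l=1/4$ and $l=1/2$, the ratio $\Gamma_1/\Gamma^3$ is $256/81$ and $9/2$ respectively, so it exceeds $3$. Also $\Gamma<1$, $N_x\ge2$ and $2\le N_y\le3$. For $m\ge1$, the coefficient of $\zeta^{2m}$ in $\psi_1$ is
\[
\frac{\Gamma_1}{\Gamma}\,\frac{\Gamma^{-2m-1}+N_x^{-2m-1}}{\Gamma^{-1}+N_x^{-1}}-\frac{2l}{N_x^{2m+1}}\ \ge\ \frac{\Gamma_1}{2\Gamma^3}-\frac18>0 .
\]
The corresponding coefficient of $\psi_2$ is
\[
\Gamma_1\sum_{j=0}^{2m}\Gamma^{-j-1}N_y^{j-2m-1}-N_y^{-2m-1}-N_x^{-2m-1}\ \ge\ \frac{\Gamma_1}{N_y\Gamma^3}-\frac14>0 .
\]

For $\ell=\theta$ we have $\lambda=(0,-2l^2\tau/N_y,1)/\Gamma$, and so
\[
\langle\mean f,\lambda\rangle=\frac{2l^4\tau}{\Gamma}\,\omega\re\big(\psi_2+\psi_1/N_y\big)(i\omega)+O(\tau^2).
\]
Its coefficient of $\omega^{2m+1}$ is nonzero for small $\tau\ne0$, as required by Eqn.~\eqref{eq:mean}.

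For $\ell=y$, take $\tau=0$. Then $\lambda=(0,1/N_y,0)$, and the bound for $\psi_1$ suffices. For $\ell=x$, rotate the body axes by a quarter turn and repeat the case $\ell=y$. This replaces $(N_x,N_y)$ by $(2+4l,1+2l)$, and the bound for $\psi_1$ still holds because $N_x\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are contained in Thm.~\ref{th:upper}. By Proposition~\ref{prop:swimmer}, we can shift $\gamma$ by a constant of size at most $\kappa/2$ so that it passes through a $k$-nondegenerate shape. The tube of radius $\kappa/2$ about the shifted gait lies in $\B$. Thm.~\ref{th:lower} then gives the lower bounds on $\E^\ell$ and $\E^{\rm vel}$.

For displacement, take $\ell=\theta$ and put $\hat\Theta=\int_0^1\ell(\hat\xi)\,dt$. Every conjugate of $g(1)$ has rotation angle $\Theta$, and $\hat g(1)$ has rotation angle $\hat\Theta$. If a model has small displacement error $E$, then $\Theta-\hat\Theta$ is within $CE$ of $2\pi\mathbb Z$ throughout $\B$. This difference is continuous along each segment from $\gamma$ to $\gamma+\delta$, so the nearest multiple of $2\pi$ is the same for all gaits. Adding a constant to the model removes it. Hence $\E^\ell\le CE$.
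\end{proof}

\subsection{Discussion}

The exact order of the least displacement error for the swimmer is as follows for small $k$.
\[
\begin{array}{c|ccccc}
&\sigma=1&\sigma=2&\sigma=5/2&\sigma=3&\sigma\ge4\\\hline
k=1&\epsilon&\epsilon^2&\epsilon^2&\epsilon^2&\epsilon^2\\
k=2&\epsilon&\epsilon^3&\epsilon^4\log(1/\epsilon)&\epsilon^4&\epsilon^4\\
k=3&\epsilon&\epsilon^3&\epsilon^4\log(1/\epsilon)&\epsilon^5&\epsilon^6
\end{array}
\]
This has three consequences for modeling and optimizing its gaits.
\begin{enumerate}
\item The acceleration term in Eqn.~\eqref{eq:KBR} gains no order of accuracy in $\Theta$ over the best model without acceleration. Indeed, integration by parts turns any term $B(t,r)\ddot r$ with $B$ of class $C^1$ into a model of order $1$. Every model that uses acceleration only in this way therefore has error at least $c\epsilon^2$. This includes the regressors of \citet{KBR}, with $t$ as phase. The gain in Eqn.~\eqref{eq:abelian} comes from products such as $\dot r\otimes\ddot r$ and $\ddot r\otimes\ddot r$.

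\item \citet{KBR} select data by bounding the offsets in $r$, $\dot r$ and $\ddot r$, which corresponds to $\sigma=2$. If these are the only bounds, the best order is $\epsilon^3$, and derivatives beyond the second do not improve it. Their slow manifold theorem assumes more smoothness than this.

\item A gait that maximizes our prediction of $\Theta$ over the tube, less any known cost, is within $O(R_{k,\sigma})$ of the true optimal value. Conversely, every model of order $k$ misjudges the difference in $\Theta$ between $\gamma$ and some gait of the tube by at least $cR_{k,\sigma}$. Otherwise, adding a constant to the model would contradict Thm.~\ref{th:main}.
\end{enumerate}

Our results are asymptotic, and we make no claim about constants at the values $\epsilon\geq1$ that appear in the simulations of \citet{KBR}. The upper bounds use the coefficients of Eqn.~\eqref{eq:motion} and exact shape derivatives.

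\section{Conclusion}

For a nondegenerate system and sufficiently smooth gaits, $k$ shape derivatives determine the body velocity to order $\epsilon^k$ and its integral over a cycle to order $\epsilon^{2k}$, and no further. At smoothness $\sigma\ge1$ these orders saturate at $\sigma-1$ and $2\sigma-1$, the latter with a logarithmic loss at half-integers. To exceed these limits, a model needs information beyond the present phase and shape derivatives, such as momentum or shape history. It remains to determine how much noisy data is needed to estimate models that attain them.

\appendix

\section{Appendix A --- Construction of the Models}

We first collect estimates for integrals of H\"older functions and construct the response. We then construct the body frames and prove Thm.~\ref{th:upper}.

\subsection{Integrals of H\"older functions}

We use the inequality of \citet{Young}: for $1/2<\beta\le1$ and $f,x\in C^\beta[t_0,t_1]$,
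\begin{equation}\label{eq:young}
\Big|\int_{t_0}^{t_1}(f-f(t_0))\,dx\Big|\le C_\beta[f]_\beta[x]_\beta(t_1-t_0)^{2\beta}.
\end{equation}
Here $x$ is vector valued and $f$ takes values in linear maps.

\begin{Lem}\label{lem:holder}
Let $0\le\beta\le1$. Let $f$ and $x$ be smooth on $[0,1]$ and bounded in $C^\beta$ uniformly in $\epsilon$. The following hold uniformly in $t\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\dot x=O(\epsilon^{\beta-1})$, then $\int_0^tf\,dx$ is $O(\epsilon^{2\beta-1})$ for $\beta<1/2$ and $O(\log(1/\epsilon))$ for $\beta=1/2$.
\item[(b)] If $\beta>1/2$ and either $f$ or $x$ is $O(\epsilon^\beta)$, then $\int_0^tf\,dx=O(\epsilon^{2\beta-1})$.
\item[(c)] If $\beta>1/2$, then $t\mapsto\int_0^tf\,dx$ is bounded in $C^\beta$. If $x$ is matrix valued, so are the solution of $\dot g=g\dot x$, $g(0)=1$, and its inverse.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $S_j$ be the left Riemann--Stieltjes sum on $[0,t]$ with $2^j$ equal steps, and let $J=\lceil\log_2(1/\epsilon)\rceil$.

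(a) Halving a step changes its contribution by an increment of $f$ times an increment of $x$. Hence $|S_{j+1}-S_j|\le C2^{j(1-2\beta)}$. Also $S_0=O(1)$, and the integral differs from $S_J$ by $O(\epsilon^\beta\epsilon^{\beta-1})$. Sum over $j<J$.

(b) By Eqn.~\eqref{eq:young}, the integral differs from $S_J$ by $O(\epsilon^{2\beta-1})$. If $f=O(\epsilon^\beta)$, then $S_J$ is of that size too. If $x=O(\epsilon^\beta)$, integrate by parts first.

(c) The first claim follows from Eqn.~\eqref{eq:young}. On $[t_0,t_0+\tau]$, the same inequality gives $[g]_\beta\le C(|g(t_0)|+\tau^\beta[g]_\beta)$. Fix $\tau$ with $C\tau^\beta\le1/2$ and iterate. The inverse satisfies $\frac d{dt}g^{-1}=-\dot xg^{-1}$ and is treated in the same way.
\end{proof}

\subsection{The response to a gait}

Let a prime denote differentiation in the fast time $s=t/\epsilon$, and put $P=\epsilon p$ and $w=\epsilon\xi$. Eqn.~\eqref{eq:motion} becomes
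\begin{equation}\label{eq:fast}
P'=-\Lambda(P-Hr')+\ad_w^*P,\qquad g^{-1}g'=w=I^{-1}P-\Am r' .
\end{equation}
Write $\operatorname{osc}x=\sup_{|s-s_0|\le1}|x(s)-x(s_0)|$.

For constant $r$, solutions of $y'=-\Lambda y$ satisfy $\langle y,I^{-1}y\rangle'=-2\langle VI^{-1}y,I^{-1}y\rangle$. The time-one map thus contracts the norm $\langle y,I^{-1}y\rangle^{1/2}$, uniformly in $r$. If $\operatorname{osc}r$ is small, both this map and this norm change little over a unit interval, so the transition matrix still decays exponentially.

Variation of constants, with an integration by parts on each unit interval, now shows that the bounded solution of $y'=-\Lambda y+f+x'$ satisfies
\begin{equation}\label{eq:linear}
\sup|y|\le C(\sup|f|+\operatorname{osc}x).
\end{equation}
The estimate remains true if $\Lambda$ is perturbed by a uniformly small matrix function, because the extra term can be absorbed on the left.

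Let $\alpha=\min(\sigma,1)>1/2$, and put $\|P\|_*=\sup|P|+\sup_{0<|s-s_0|\le1}|P(s)-P(s_0)|/|s-s_0|^\alpha$.

\begin{Lem}\label{lem:response}
There is a $c_0>0$ such that, for small $\epsilon$ and every $r\in\B$, Eqn.~\eqref{eq:fast} has exactly one solution $P$ on $\R$ with $\|P\|_*\le c_0$. It has the period of the gait and satisfies $\|P\|_*=O(\epsilon^\alpha)$. It varies continuously along segments in $\B$.
\end{Lem}

\begin{proof}
Send $P$ to the bounded solution $y$ of $y'=-\Lambda y+x'$, where
\[
x'=\Lambda Hr'-\ad^*_{\Am r'}P+\ad^*_{I^{-1}P}P .
\]
By Eqn.~\eqref{eq:linear} and the equation for $y$, the norm $\|y\|_*$ is at most a constant times the largest seminorm $[x]_\alpha$ on a unit interval. On such an interval $[r]_\alpha=O(\epsilon^\alpha)$. By Eqn.~\eqref{eq:young}, the map is therefore the sum of a constant of size $O(\epsilon^\alpha)$, a linear map of norm $O(\epsilon^\alpha)$, and a bounded quadratic map.

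It is thus a contraction of a small ball, and its fixed point has size $O(\epsilon^\alpha)$. Uniqueness gives periodicity. The contraction varies continuously along a segment of gaits, and hence so does its fixed point.
\end{proof}

In the original time $t$, it follows that $P=O(\epsilon^\alpha)$ and that $P$ is bounded in $C^\alpha$.

\subsection{Changes of body frame}

We use polynomials in the derivatives of $r$ whose coefficients are smooth functions of $r$. The $j$th derivative has \emph{weight} $j$, and weights add under multiplication. Define $h_j$, of weight $j$, by
\[
h_1=Hr',\qquad h_j=\Lambda^{-1}\big((\ad^*_wP)_j-h_{j-1}'\big)\quad(j\ge2).
\]
Here $(\ad^*_wP)_j$ is the part of weight $j$ after substituting $P=h_1+\dots+h_{j-1}$. This is the usual slow manifold expansion. By induction,
\begin{equation}\label{eq:hj}
h_j=(-\Lambda^{-1})^{j-1}H\,r^{(j)}+(\text{terms with at least two derivative factors, each of order}<j).
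\end{equation}

We evaluate polynomials on derivatives with respect to $t$, except in the next proof, where we use derivatives with respect to $s$. Passing from $t$ to $s$ multiplies a polynomial of weight $j$ by $\epsilon^j$.

\begin{Prop}\label{prop:normal}
Let $m\ge1$ and $0\le\beta\le1$. The following hold uniformly on any tube of smoothness $m+\beta$.
\begin{enumerate}
\item[(i)] $p=\sum_{j=1}^m\epsilon^{j-1}h_j+O(\epsilon^{m+\beta-1})$.
\item[(ii)] There is a frame $u=1+O(\epsilon^m)$, a function of $\epsilon,r,\dots,r^{(m-1)},p$, such that the body velocity $\tilde\xi$ of $gu$ satisfies
\begin{equation}\label{eq:normal}
\tilde\xi=F_m+\epsilon^{2m}\,b\,\dot Z+O(\epsilon^{2m+2\beta-1}),\qquad F_m=\sum_{j=1}^{2m+1}\epsilon^{j-1}W_j .
\end{equation}
Here $W_j$ and $b$ are polynomials in $\dot r,\dots,r^{(m)}$ of weights $j$ and $m$, depending only on the system and $m$. The function $Z$ is periodic, the functions $b,h_m,Z$ are bounded in $C^\beta$, and
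\begin{equation}\label{eq:Z}
Z-h_m=O(\epsilon^\beta),\qquad \dot Z=O(\epsilon^{\beta-1}).
\end{equation}
\item[(iii)] Eqn.~\eqref{eq:normal} also holds, with different polynomials $W_j$ and $b$, for $\tilde\xi=\xi+\dot\eta$, where $\eta$ is a suitable periodic function.
\end{enumerate}
\end{Prop}

\begin{proof}
\textit{The momentum remainder.} Put $z=P-h_1-\dots-h_{m-1}$, and regard $z$ as a further variable of weight $m$. The definition of the $h_j$ turns Eqn.~\eqref{eq:fast} into
\begin{equation}\label{eq:z}
z'=-\Lambda(z-h_m)+Y,
\end{equation}
where $Y$ consists of the terms of $\ad^*_wP$ of weight at least $m+1$. It is a polynomial in $z$ and at most $m$ derivatives of $r$.

Lemma~\ref{lem:response} gives $z=O(\epsilon)$, so $Y=O(\epsilon|z|+\epsilon^{m+1})$. Eqn.~\eqref{eq:linear} improves this to $z=O(\epsilon^m)$. Every monomial of weight $j$ in these variables is therefore $O(\epsilon^j)$.

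Next, $q=z-h_m$ satisfies $q'=-\Lambda q+Y-h_m'$, and $\operatorname{osc}h_m=O(\epsilon^{m+\beta})$. Eqns.~\eqref{eq:linear} and \eqref{eq:z} give
\begin{equation}\label{eq:q}
q=O(\epsilon^{m+\beta}),\qquad z'=O(\epsilon^{m+\beta}).
\end{equation}
This proves (i), and it proves Eqn.~\eqref{eq:Z} for $Z=\epsilon^{-m}z$. To bound $Z$ in $C^\beta$, use the estimate for $\dot Z$ on $t$-intervals shorter than $\epsilon$, and the estimate for $Z-h_m$ on longer ones.

\textit{Removal of $z$ below weight $2m$.} Suppose that the body velocity in the current frame is a smooth function $\tilde w$ of $r,r',\dots,r^{(m)},z$, and that its Taylor series in $r',\dots,r^{(m)},z$ has only terms of positive weight. Suppose also that the terms of weight less than $j$ do not involve $z$. This holds for $w$ with $j=m$.

If $j\le2m-1$, the terms of weight $j$ that involve $z$ are linear in $z$. Write their sum as $az$. The coefficient $a$ has weight $j-m\le m-1$, so it involves at most $m-1$ derivatives. Put $\eta_j=a\Lambda^{-1}z$. By Eqn.~\eqref{eq:z},
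\[
\eta_j'=-az+ah_m+(a\Lambda^{-1})'z+a\Lambda^{-1}Y .
\]
This involves at most $m$ derivatives, and its last two terms have weight greater than $j$. Multiplying the frame on the right by $e^{\eta_j}$ replaces $\tilde w$ by
\[
e^{-\eta_j}\tilde we^{\eta_j}+e^{-\eta_j}(e^{\eta_j})'=\tilde w+\eta_j'+(\text{terms of weight}>j).
\]
Thus $az$ is replaced by $ah_m$, and our supposition holds for $j+1$. Take $u=e^{\eta_m}\cdots e^{\eta_{2m-1}}$.

\textit{The terms of weights $2m$ and $2m+1$.} Let $\tilde w_j$ be the part of weight $j$ in the final frame. By Taylor's theorem, $\tilde w=\sum_{j\le2m+1}\tilde w_j+O(\epsilon^{2m+2})$. Let a bar denote evaluation at $z=h_m$, and put $b=-\overline{\partial_z\tilde w_{2m}}\,\Lambda^{-1}$, which has weight $m$. Then
\[
\tilde w_{2m}=\overline{\tilde w_{2m}}-b\Lambda q+O(|q|^2),\qquad
\tilde w_{2m+1}=\overline{\tilde w_{2m+1}}+O(\epsilon^{m+1}|q|).
\]
If $Y_{m+1}$ is the part of $Y$ of weight $m+1$, Eqn.~\eqref{eq:z} gives
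\[
-\Lambda q=z'-\overline{Y_{m+1}}+O(\epsilon|q|+\epsilon^{m+2}).
\]
By Eqn.~\eqref{eq:q} and $\beta\le1$, we conclude that
\[
\tilde w=\sum_{j\le2m+1}\overline{\tilde w_j}-b\,\overline{Y_{m+1}}+bz'+O(\epsilon^{2m+2\beta}).
\]
Dividing by $\epsilon$ and returning to the time $t$ gives (ii). For (iii), run the same argument with the replacement $\tilde w\mapsto\tilde w+\eta_j'$ at each step, and take $\eta=\sum_j\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $\tilde g=u(0)^{-1}gu$, which has body velocity $\tilde\xi$. We use the identity
\begin{equation}\label{eq:compare}
\tilde g(t)\hat g(t)^{-1}-1=\int_0^t\tilde g\,(\tilde\xi-\hat\xi)\,\hat g^{-1}\,dt .
\end{equation}

\textit{The case $\sigma<1$.} Take $u=1$ and $\hat\xi=-\Av\dot r$. By Eqn.~\eqref{eq:motion},
\[
\xi-\hat\xi=-V^{-1}\dot P-V^{-1}\ad^*_{\Am\dot r}P+\epsilon^{-1}V^{-1}\ad^*_{I^{-1}P}P .
\]
Recall that $P$ is $O(\epsilon^\sigma)$ and bounded in $C^\sigma$. The last term is thus $O(\epsilon^{2\sigma-1})$. By Lemma~\ref{lem:holder}(c), the primitives of $\xi$ and $\hat\xi$ are bounded in $C^\sigma$, and hence so are $g$ and $\hat g^{\pm1}$. By Lemma~\ref{lem:holder}(b), each of the first two terms contributes $O(\epsilon^{2\sigma-1})$ to Eqn.~\eqref{eq:compare}.

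\textit{The case $\sigma\ge1$.} Replacing $\sigma$ by $\min(\sigma,k+1)$ can only enlarge the tube, and it leaves the claimed rates unchanged. We may therefore write $\sigma=m+\beta$, with $m=\min(k,\lfloor\sigma\rfloor)$ and $0\le\beta\le1$. Proposition~\ref{prop:normal}(i) gives the bound on $\E^{\rm vel}$.

Take $u$ from Proposition~\ref{prop:normal}(ii) and use the model $F_m$. Both $\tilde\xi$ and $F_m$ are bounded, so $\tilde g$ and $\hat g^{\pm1}$ are uniformly Lipschitz. The right side of Eqn.~\eqref{eq:compare} equals
\[
\epsilon^{2m}\int_0^tf\,dZ+O(\epsilon^{2\sigma-1}),
\]
where $f\colon y\mapsto\tilde g\,(by)\,\hat g^{-1}$ is bounded in $C^\beta$. By Lemma~\ref{lem:holder}(a) and (c), this is $O(\epsilon^{2\sigma-1})$ for $\beta<1/2$, $O(\epsilon^{2m}\log(1/\epsilon))$ for $\beta=1/2$, and $O(\epsilon^{2m})$ for $\beta>1/2$. These are the claimed bounds unless $\beta>1/2$ and $m<k$.

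In that case use the model $F_m+\epsilon^{2m}b\,\dot h_m$, which has order $m+1\le k$. By Lemma~\ref{lem:holder}(c), its primitive is bounded in $C^\beta$, and hence so are $\hat g^{\pm1}$ and $f$. The integral $\int f\,dZ$ is replaced by $\int f\,d(Z-h_m)$, which is $O(\epsilon^{2\beta-1})$ by Lemma~\ref{lem:holder}(b).

\textit{The goal functionals.} Repeat these estimates without the factors $\tilde g$ and $\hat g^{-1}$. For $\sigma\ge1$, use Proposition~\ref{prop:normal}(iii), in which $\int_0^1\tilde\xi\,dt=\int_0^1\xi\,dt$.
\end{proof}

\section{Appendix B --- Lower Bounds for All Models}

\subsection{Random gaits that no model can distinguish}

For two random gaits $r^+,r^-\in\B$ and a functional $\Psi$, write $\Delta\Psi=\mathbb E\Psi(r^+)-\mathbb E\Psi(r^-)$. For each $\epsilon$, our random gaits will range over compact finite-dimensional families, so all expectations exist.

Call $r^+$ and $r^-$ \emph{matched} if, for every $t$, the vector $(r(t),\dots,r^{(k)}(t))$ has the same law for both. By Fubini's theorem, $\Delta\int_0^1\ell(\hat\xi)\,dt=0$ for every model of order $k$. Hence any matched pair gives
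\begin{equation}\label{eq:two}
\E^\ell\ge\tfrac12|\Delta\Theta| .
\end{equation}

Let $\mu$ be a signed measure with masses $\mu_1,\dots,\mu_N$ at distinct points $\omega_1,\dots,\omega_N\in\R$. Let $\mu^\pm$ be its positive and negative parts, with masses $\mu_j^\pm=\max(\pm\mu_j,0)$. With $U$ uniform on the unit sphere of $\mathbb C^N$, define
\[
X^\pm_\mu(t)=\sum_{j=1}^N(N\mu_j^\pm)^{1/2}\,U_j\,e^{i\omega_jt}.
\]

\begin{Lem}\label{lem:match}
The processes $X=X_\mu^\pm$ have mean zero, and at each time
\begin{equation}\label{eq:cov}
\mathbb E\,X^{(a)}X^{(b)}=0,\qquad \mathbb E\,X^{(a)}\overline{X^{(b)}}=i^{a-b}\int\omega^{a+b}\,d\mu^\pm .
\end{equation}
If the moments of $\mu$ of orders $0,\dots,2k$ vanish, then for every $t$ the vector $(X(t),\dots,X^{(k)}(t))$ has the same law for both signs.
\end{Lem}

\begin{proof}
We have $\mathbb EU=0$, $\mathbb EUU^T=0$ and $\mathbb EUU^*=N^{-1}\mathrm{id}$, which gives the first claims. The vector of derivatives equals $M_\pm U$ for certain $(k+1)\times N$ matrices $M_\pm$. Eqn.~\eqref{eq:cov} and the moment condition give $M_+M_+^*=M_-M_-^*$. The map $M_-^*x\mapsto M_+^*x$ is therefore a well-defined isometry between subspaces of $\mathbb C^N$, and it extends to a unitary map. Thus $M_+=M_-T$ with $T$ unitary. Finally, $TU$ has the same law as $U$.
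\end{proof}

Fix $t_0\in(0,1)$ such that $\gamma(t_0)$ is $k$-nondegenerate; this is possible because nondegeneracy is an open condition. Below, $\chi$ denotes a nonzero smooth real function supported in a short interval about $t_0$. Perturbations containing the factor $\chi$ are defined on $[0,1]$ and extended periodically. Equality of the laws in Lemma~\ref{lem:match} is preserved by linear maps, rescaling of time, multiplication by $\chi$, and sums of independent processes.

\subsection{Perturbations at the relaxation frequency}

\begin{Lem}\label{lem:linear}
Let $a=\rho\epsilon^\sigma$ with $\rho>0$ fixed, and let $r=\gamma+ay\in\B$, where $y$ and $y'$ are $O(1)$. Then the response to $r$ is $P=P_0+aP_1+O(a^2)$. Here $P_0=O(\epsilon)$ is the response to $\gamma$, while $P_1=O(1)$ is linear in $y$ and satisfies
\begin{equation}\label{eq:P1}
P_1'=-\Lambda(\gamma)\big(P_1-H(\gamma)y'\big)+O(\epsilon).
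\end{equation}
\end{Lem}

\begin{proof}
The quantities $P$, $P_0$, $r'$, $\gamma'$ and $r-\gamma$ tend to zero uniformly. The derivative in $P$ of the right side of Eqn.~\eqref{eq:fast} is therefore $-\Lambda(\gamma)+o(1)$ along the segment joining the two solutions. Eqn.~\eqref{eq:linear} gives $P_0=O(\epsilon)$ and $P-P_0=O(a)$.

Let $P_1$ be the bounded solution of the linearization at $(\gamma,P_0)$ in the direction $y$. Then $P-P_0-aP_1$ solves the homogeneous linearized equation with a forcing of size $O(a^2)$, and so it is $O(a^2)$. Each term of the linearization not displayed in Eqn.~\eqref{eq:P1} contains a factor $P_0$ or $\gamma'$.
\end{proof}

\begin{Prop}\label{prop:fast}
Under the hypotheses of Thm.~\ref{th:lower}, $\E^\ell\ge c\,\epsilon^{2\sigma-1}$.
\end{Prop}

\begin{proof}
Choose $v$ such that $\Sigma=\Sigma_{\gamma(t_0),v}$ is not constant. Since $\Sigma$ is bounded, $\omega^2\Sigma(\omega)$ is not a polynomial. Some divided difference of order $2k+1$ of this function is therefore nonzero. This gives a finitely supported $\mu$ whose moments of orders $0,\dots,2k$ vanish and for which $\int\omega^2\Sigma\,d\mu\ne0$. By continuity we can choose $\chi$ so that
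\[
K_0=\int_0^1\chi(t)^2\int\omega^2\,\Sigma_{\gamma(t),v}(\omega)\,d\mu(\omega)\,dt\ne0 .
\]

Let $y^\pm=\chi(t)\re(vX_\mu^\pm(t/\epsilon))$ and $r^\pm=\gamma+ay^\pm$, with $a=\rho\epsilon^\sigma$. The $j$th derivative of $ay^\pm$ in $t$ is $O(\rho\epsilon^{\sigma-j})$, so $\|ay^\pm\|_\sigma=O(\rho)$. For a small fixed $\rho$ these gaits lie in $\B$. They are matched by Lemma~\ref{lem:match}.

With the coefficients evaluated at $\gamma(t)$, we have
\[
(y',P_1)=\chi\re\sum_j(N\mu_j^\pm)^{1/2}U_j\,i\omega_je^{i\omega_js}\,\big(v,\ (1+i\omega_j\Lambda^{-1})^{-1}Hv\big)+O(\epsilon).
\]
Indeed, the displayed expression solves Eqn.~\eqref{eq:P1} up to $O(\epsilon)$, and Eqn.~\eqref{eq:linear} applies to the difference. Consequently
\[
\mathbb E\,Q_\gamma(y',P_1)=\tfrac12\chi^2\int\omega^2\Sigma_{\gamma,v}\,d\mu^\pm+O(\epsilon).
\]
Since $Q$ is quadratic and $(\gamma',P_0)=O(\epsilon)$, Lemma~\ref{lem:linear} gives
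\[
Q_r(r',P)=Q_\gamma(\gamma',P_0)+(\text{a term linear in }y)+a^2Q_\gamma(y',P_1)+O(a^2\epsilon+a^3).
\]
The linear term has mean zero.

In Eqn.~\eqref{eq:exact}, the first integral has the same mean for both signs, and the second term equals $\epsilon^{-1}\int_0^1Q_r(r',P)\,dt$. Hence $\Delta\Theta=\frac12\rho^2\epsilon^{2\sigma-1}(K_0+o(1))$, and Eqn.~\eqref{eq:two} applies.
\end{proof}

\subsection{Slow and multiscale perturbations}

Fix $m\in\{1,\dots,k\}$. By Proposition~\ref{prop:normal}(iii), on tubes of smoothness $m+\beta$ we have
\begin{equation}\label{eq:Theta}
\Theta=\int_0^1\ell F_m\,dt+\epsilon^{2m}\int_0^1\ell b\,dZ+O(\epsilon^{2m+2\beta-1}).
\end{equation}
Put $\Psi(r)=\int_0^1\ell b\,dh_m$. For $\beta=1$, Eqn.~\eqref{eq:Z} and an integration by parts give
\begin{equation}\label{eq:smooth}
\Theta=\int_0^1\ell F_m\,dt+\epsilon^{2m}\Psi+O(\epsilon^{2m+1}).
\end{equation}

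\begin{Lem}\label{lem:form}
There are a smooth $2$-form $\Omega$ on $S$ and a polynomial $L$ of weight $2m+1$ in $\dot r,\dots,r^{(m)}$ such that
\[
\Psi(r)=\int_0^1\Omega_r(r^{(m)},r^{(m+1)})\,dt+\int_0^1L\,dt .
\]
The form $\Omega$ is nonzero at every $k$-nondegenerate shape.
\end{Lem}

\begin{proof}
Both $\ell b$ and $h_m$ have weight $m$. Each is therefore the sum of a term linear in $r^{(m)}$, with coefficient depending only on $r$, and a polynomial in lower derivatives. Integrate the contribution of the lower part of $\ell b$ by parts. The only remaining term with $m+1$ derivatives is a bilinear form in $r^{(m)}$ and $r^{(m+1)}$, with coefficients depending on $r$. Its symmetric part also reduces to $m$ derivatives by parts. Its skew part is $\Omega$.

Suppose that $\Omega_{r_0}=0$. For the gait $r=r_0+\rho\re(ve^{2\pi it})$, we compute the coefficient of $\epsilon^{2m}$ in the expansion of $\Theta$ in two ways.

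A monomial of weight $2m+1$ in $\dot r,\dots,r^{(m)}$ has at least three factors. Since also $\Omega_r=O(\rho)$, Eqn.~\eqref{eq:smooth} shows that the coefficient is $O(\rho^3)$.

On the other hand, Proposition~\ref{prop:normal}(i) applies to this gait at every order. By Eqn.~\eqref{eq:hj}, each coefficient in the expansion of $p$ agrees up to $O(\rho^2)$ with that of
\[
\rho\re\big(2\pi i\,(1+2\pi i\epsilon\Lambda^{-1})^{-1}Hv\,e^{2\pi it}\big),
\]
where $\Lambda$ and $H$ are evaluated at $r_0$. By Eqn.~\eqref{eq:exact}, the coefficient of $\epsilon^{2m}$ in $\Theta$ agrees up to $O(\rho^3)$ with that of $2\pi^2\rho^2\epsilon\,\Sigma_{r_0,v}(2\pi\epsilon)$. Letting $\rho\to0$, we find that the coefficient of $\omega^{2m-1}$ in $\Sigma_{r_0,v}$ vanishes for every $v$. So $r_0$ is not $k$-nondegenerate.
\end{proof}

Choose $v_1,v_2\in\R^n$ and $\chi$ such that $K=\int_0^1\chi^2\,\Omega_\gamma(v_1,v_2)\,dt>0$. For a finitely supported signed measure $\nu$, put
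\[
y_\nu^\pm=\chi\,\big(v_1\re X_\nu^\pm+v_2\operatorname{Im}X_\nu^\pm\big).
\]
Suppose that the moments of $\nu$ of orders $0,\dots,2m$ vanish and that its moment of order $2m+1$ is $1$. By Eqn.~\eqref{eq:cov} and the Leibniz rule,
\begin{equation}\label{eq:K}
\Delta\big(y_\nu^{(i)}(t)\otimes y_\nu^{(j)}(t)\big)=0\quad(i+j\le2m),\qquad
\Delta\int_0^1\Omega_\gamma\big(y_\nu^{(m)},y_\nu^{(m+1)}\big)\,dt=K .
\end{equation}
For the second identity, the terms in which $\chi$ is differentiated involve only moments of order at most $2m$. The remaining term is $\chi^2\Omega_\gamma(v_1,v_2)\operatorname{Im}(\overline{X^{(m)}}X^{(m+1)})$.

By solving a Vandermonde system, fix a signed measure $\mu$ on $\{1,\dots,2k+2\}$ whose moment of order $2m+1$ is $1$ and whose other moments of orders $0,\dots,2k+1$ vanish.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Proposition~\ref{prop:fast} gives the bound on $\E^\ell$ unless $\sigma>k+1/2$ or $\sigma-1/2\in\{1,\dots,k\}$. We treat these two cases and then the velocity.

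\textit{The case $\sigma>k+1/2$.} Take $m=k$ and $r^\pm=\gamma+\rho y_\mu^\pm$. These gaits are matched, independent of $\epsilon$ and bounded in every $C^j$. They lie in $\B$ for small $\rho$. Since $F_k$ and $L$ involve at most $k$ derivatives, Eqn.~\eqref{eq:smooth} and Lemma~\ref{lem:form} give
\[
\Delta\Theta=\epsilon^{2k}\,\Delta\int_0^1\Omega_r(r^{(k)},r^{(k+1)})\,dt+O(\epsilon^{2k+1}).
\]
Expand the integral in $\rho$. The linear terms have mean zero. The quadratic terms pair derivatives of $y_\mu$ of orders $(0,0)$, $(0,k)$, $(0,k+1)$ and $(k,k+1)$. By Eqn.~\eqref{eq:K}, only the last pair contributes. Thus
\[
\Delta\Theta=\epsilon^{2k}\big(K\rho^2+O(\rho^3)+O(\epsilon)\big).
\]
Fix $\rho$ small and apply Eqn.~\eqref{eq:two}.

\textit{The case $\sigma=m+1/2$: construction.} Here $1\le m\le k$. Let $J=\lceil\log_2(1/\epsilon)\rceil$. We use one perturbation at each of the $J$ dyadic scales below the relaxation frequency. Each is concealed from the model by a companion above that frequency.

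Let $\nu_j$ be $2^{-j(2m+1)}$ times the image of $\mu$ under $\omega\mapsto2^j\omega$. The moments of $\nu_j$ of orders $0,\dots,2k+1$ equal those of $\mu$. Lemma~\ref{lem:match} therefore applies to $\nu_j-\nu_{J+j}$. For small $\epsilon$, the measures $\nu_j$ and $\nu_{J+j}$ have disjoint supports.

Take the processes $y^\pm_{\nu_j-\nu_{J+j}}$ independently for $j=1,\dots,J$. Split each as $x_j+x_{J+j}$ according to those two supports, suppressing the sign. The functions $x_1,\dots,x_J$ are independent and centered, and $x_j$ has the same covariances as $y^\pm_{\nu_j}$ for $j\le J$. For all $j\le2J$,
\begin{equation}\label{eq:dyadic}
|x_j^{(i)}|\le C\,2^{j(i-\sigma)}\qquad(0\le i\le m+1).
\end{equation}
Define
\[
r=\gamma+\rho\sum_{j=1}^{2J}x_j,\qquad r_*=\gamma+\rho\sum_{j=1}^Jx_j .
\]
The gaits $r^\pm$ are matched. Since $\sum_j\min(2^{-j/2},2^{j/2}\tau)\le C\sqrt\tau$ for $\tau>0$, Eqn.~\eqref{eq:dyadic} shows that $r-\gamma$ and $r_*-\gamma$ are $O(\rho)$ in $C^\sigma$, uniformly in $J$. In particular $r\in\B$ for small $\rho$.

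\textit{The case $\sigma=m+1/2$: the high frequencies.} Eqn.~\eqref{eq:dyadic} also gives $r-r_*=O(\epsilon^{1/2})$ in $C^m$ and $r_*^{(m+1)}=O(\epsilon^{-1/2})$. Let $b_*$ and $h_*$ be $b$ and $h_m$ evaluated on $r_*$. By Eqn.~\eqref{eq:Z} with $\beta=1/2$, the differences $b-b_*$ and $Z-h_*$ are $O(\epsilon^{1/2})$, while $\dot Z$ and $\dot b_*$ are $O(\epsilon^{-1/2})$. Hence
\[
\int_0^1\ell b\,dZ-\Psi(r_*)=\int_0^1\ell(b-b_*)\dot Z\,dt-\int_0^1\ell\dot b_*\,(Z-h_*)\,dt=O(1).
\]
The polynomial $L$ is bounded along $r_*$. Since $r^\pm$ are matched, Eqn.~\eqref{eq:Theta} yields
\begin{equation}\label{eq:low}
\Delta\Theta=\epsilon^{2m}\Big(\Delta\int_0^1\Omega_{r_*}(r_*^{(m)},r_*^{(m+1)})\,dt+O(1)\Big).
\end{equation}

\textit{The case $\sigma=m+1/2$: the low frequencies.} Put $x_0=\gamma$. For a periodic $C^1$ family $B(t)$ of bilinear forms and $0\le i,j\le J$,
\[
\Big|\int_0^1B(x_i^{(m)},x_j^{(m+1)})\,dt\Big|\le C\|B\|_{C^1}\,2^{-|i-j|/2}.
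\]
This follows from Eqn.~\eqref{eq:dyadic} directly if $j\le i$, and after integration by parts if $j>i$.

Expand the two arguments of $\Omega$ in Eqn.~\eqref{eq:low}. The terms with $i=0$ or $j=0$ sum to $O(1)$. In the other terms, replacing $\Omega_{r_*}$ by $\Omega_\gamma$ costs $O(\rho^3J)$, because $\|\Omega_{r_*}-\Omega_\gamma\|_{C^1}=O(\rho)$. After this replacement, the terms with $i\ne j$ have mean zero by independence. Each term with $i=j$ contributes $K\rho^2$ by Eqn.~\eqref{eq:K}. Thus
\[
\Delta\Theta=\epsilon^{2m}\big(K\rho^2J+O(\rho^3J)+O(1)\big),
\]
with constants independent of small $\rho$. Fixing $\rho$ small gives $\E^\ell\ge c\,\epsilon^{2m}\log(1/\epsilon)$.

\textit{The velocity.} Let $\sigma\ge1$. It suffices to find a gait in $\B$ whose value and first $k$ derivatives at $t_0$ agree with those of $\gamma$, but whose momentum there differs by the claimed amount. Evaluate $\Lambda$ and $H$ at $\gamma(t_0)$. Nondegeneracy implies $H\ne0$.

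First take a small fixed $\delta$ that vanishes at $t_0$ together with its first $k$ derivatives, and for which $H\delta^{(k+1)}(t_0)\ne0$. By Proposition~\ref{prop:normal}(i) and Eqn.~\eqref{eq:hj}, the momenta of $\gamma+\delta$ and $\gamma$ at $t_0$ differ by
\[
\epsilon^k(-\Lambda^{-1})^kH\delta^{(k+1)}(t_0)+O(\epsilon^{k+1}).
\]
Hence $\E^{\rm vel}\ge c\,\epsilon^k$.

Next apply Lemma~\ref{lem:linear}, with $\rho$ small, to the periodic extension of $y=y_0((t-t_0)/\epsilon)$, where $y_0$ is smooth and supported in $(-1,0)$. Variation of constants in Eqn.~\eqref{eq:P1} and an integration by parts give
\[
P_1\big|_{t=t_0}=-\Lambda^2\int_{-1}^0e^{s\Lambda}Hy_0(s)\,ds+O(\epsilon).
\]
The integral is nonzero if $y_0$ is a sufficiently narrow nonnegative bump times a vector outside $\ker H$. The momenta $p=P/\epsilon$ then differ by at least $c\,\epsilon^{\sigma-1}$, so $\E^{\rm vel}\ge c\,\epsilon^{\sigma-1}$ as well.
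\end{proof}

\end{document}
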